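\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title[Sharp Hausdorff stability for Faber--Krahn type inequalities]{Sharp Hausdorff stability of the Faber--Krahn, Saint-Venant and isocapacitary inequalities for convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

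\begin{document}

\begin{abstract}
We find the optimal modulus of stability, in the Hausdorff asymmetry $\lambda_*$, of the Faber--Krahn, Saint-Venant and (for $n\ge3$) isocapacitary inequalities among convex bodies of $\R^n$. It is $\lambda_*^2/|\log\lambda_*|$ for $n=2$ and $\lambda_*^{(n+2)/2}$ for $n\ge3$. We compute the best constant in the limit $\lambda_*\to0$ and show that, for $n\ge3$, asymptotically optimal bodies develop two antipodal conical tips with an explicit profile. For arbitrary open sets of given measure we prove a strong form of the Saint-Venant and Faber--Krahn inequalities, which controls the capacity of the holes. It gives the optimal inradius estimate for simply connected planar domains.
\end{abstract}

\maketitle

\section{Introduction}

Among the open sets $\Omega\subset\R^n$, $n\ge2$, with the measure of the unit ball $B$, the ball has the largest torsional rigidity $T$, the smallest first Dirichlet eigenvalue $\Lambda$ and, if $n\ge3$, the smallest Newtonian capacity $\Capa$. These are the Saint-Venant, Faber--Krahn and isocapacitary inequalities. They say that the deficits
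\[
 \delta_T:=\frac1{n+2}\log\frac{T(B)}{T(\Omega)},\qquad
 \delta_\Lambda:=\frac12\log\frac{\Lambda(\Omega)}{\Lambda(B)},\qquad
 \delta_{\Capa}:=\frac1{n-2}\log\frac{\Capa(\Omega)}{\Capa(B)}
\]
are nonnegative. Each deficit equals $|\log r|$, where $r$ is the radius of the ball on which the functional has the same value as on $\Omega$.

The first stability results for the Faber--Krahn inequality used uniform distances from a ball. Melas \cite{Melas} bounded $\delta_\Lambda$ from below, for convex sets, by the power $2n$ of the gap between an inner and an outer ball. Hansen and Nadirashvili \cite{HN} considered $t=1-r_\Omega$, where $r_\Omega$ is the inradius. For small $t$ they proved
\begin{equation}\label{eq:HN}
 \delta_\Lambda(\Omega)\ge c\begin{cases}
 t^3 & n=2,\ \Omega\text{ simply connected},\\
 t^3/|\log t| & n=3,\ \Omega\text{ convex},\\
 t^{(n+3)/2} & n\ge4,\ \Omega\text{ convex};
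 \end{cases}
\end{equation}
see also \cite[Section 2.3]{BD}. Early results on capacities are in \cite{HHW,AHN,HN}.

Later work concentrated on the Fraenkel asymmetry $A(\Omega):=\min_z|\Omega\triangle B(z)|$, where $B(z)=B+z$. The inequalities
\begin{equation}\label{eq:BDV}
 T(B)-T(\Omega)\ge cA(\Omega)^2,\qquad \Capa(\Omega)-\Capa(B)\ge cA(\Omega)^2
\end{equation}
are due to Brasco, De Philippis and Velichkov \cite{BDV} and to De Philippis, Marini and Mukoseeva \cite{DMM}. The first one passes to $\Lambda$ through the Kohler-Jobin inequality \cite{KJ,Brasco}, which in our normalization reads
\begin{equation}\label{eq:KJ}
 \delta_\Lambda(\Omega)\ge\delta_T(\Omega).
\end{equation}
Allen, Kriventsov and Neumayer \cite{AKN} added control of the eigenfunction in $L^2$, and Guerra, Machado and Ramos \cite{GMR} gave an effective version of the sharp Faber--Krahn estimate. The exponent in \eqref{eq:BDV} is optimal. For convex bodies, however, it yields only the power $n+1$ of the Hausdorff asymmetry
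\[
 \lambda_*(K):=\min_{z\in\R^n}d_H(K,B(z)).
\]

For the perimeter, the optimal Hausdorff modulus has been known since Fuglede \cite{Fuglede}. Bove, Croce and Pisante \cite{BCP} recently proved that a corresponding ratio has a minimizer among convex bodies of $\R^3$. Their main step is a lower bound near the ball, obtained from the capacitary cost of a localized displacement of the boundary.

Starting from that point of view, we determine the exact cost of such a displacement for $T$, $\Lambda$ and $\Capa$. We show that the least deficit of a convex body is asymptotically
\[
 \frac{2\lambda_*^2}{|\log\lambda_*|}\quad(n=2),\qquad
 \frac{4\sqrt2}{15\pi}\,\lambda_*^{5/2}\quad(n=3),\qquad
 \gamma_n\lambda_*^{(n+2)/2}\quad(n\ge4)
\]
as $\lambda_*\to0$, with an explicit $\gamma_n$ that is the same for all three functionals.

The proof has three parts. First, the deficit is expanded in the $H^{1/2}$ norm of the radial function. Expansions of this kind are known for smoother perturbations \cite{BDV,DL,DMM}, and Prunier \cite{Prunier} developed related ones for convex shapes. Here only the Lipschitz norm is small, and we use an exact identity that goes back to Diaz and Weinstein \cite{DW}. Second, a blow-up leads to a problem in a half-space with a one-sided bound on the Hessian of the trace, which we solve explicitly. Third, the minimization over $z$ in $\lambda_*$ forces two displacements to occur.

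The same identity leads to a result for arbitrary open sets. We prove that $T(B)-T(\Omega)$ is comparable to the least squared $L^2(\Omega)$ distance of the gradient of the torsion function from the translates of a fixed radial field. This is a counterpart of the strong isoperimetric inequality of Fusco and Julin \cite{FJ}; see also \cite{HL}. Unlike \eqref{eq:BDV}, it detects holes of measure zero. Together, our results replace each of the three bounds in \eqref{eq:HN} by a stronger one.

\section{Main results}

Throughout, $c$ and $C$ are positive constants depending only on $n$, unless otherwise indicated. We write $S=\partial B$, we let $s_k$ be the measure of the unit $k$-sphere (so $s_0=2$), and we set
\[
 \cA:=\{K\subset\R^n:\ K\text{ is a convex body and }|K|=|B|\}.
\]
Convex bodies are identified with their interiors when needed. If $0$ is interior to $K$, we write
\[
 \partial K=\{(1+\varphi(\omega))\omega:\ \omega\in S\}.
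\]
The letter $F$ stands for $T$, for $\Lambda$ or, if $n\ge3$, for $\Capa$. Put $\Psi_2(t):=t^2/|\log t|$ and $\gamma_2:=2$. For $n\ge3$ put
\[
 \Psi_n(t):=t^{\frac{n+2}2},\qquad
 a_n:=\frac{\sqrt{2(n-2)(n+1)}}{n-1},\qquad
 \gamma_n:=\frac{s_{n-3}}{s_{n-2}}\,\frac{16\,a_n^{n-2}}{(n-1)^2\,n\,(n+2)}.
\]
The extremal profile, for $n\ge3$, is
\begin{equation}\label{eq:profile}
 v_*(r):=\frac{2s_{n-3}}{s_{n-2}}\int_0^{\pi/2}g_*(r\sin\theta)\sin^{n-3}\theta\,d\theta,
 \qquad
 g_*(t):=\Big(1-\frac t{a_n}\Big)_+\Big(1-\frac{n+1}{n-1}\,\frac t{a_n}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge2$.
\begin{enumerate}[label=\rm(\roman*)]
\item Every $K\in\cA$ satisfies $\delta_F(K)\ge c\,\Psi_n(\min\{\lambda_*(K),1/2\})$.
\item As $K$ ranges over the bodies of $\cA$ other than balls,
\[
 \liminf_{\lambda_*(K)\to0}\frac{\delta_F(K)}{\Psi_n(\lambda_*(K))}=\gamma_n .
\]
\item Let $n\ge3$. Let $K_j\in\cA$ have barycenter $0$, and assume that $\lambda_j:=\lambda_*(K_j)\to0$ and $\delta_F(K_j)/\Psi_n(\lambda_j)\to\gamma_n$. Then, along a subsequence, there are points $p_j^\pm\in S$ converging to two antipodal points such that, for every $R>0$,
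\[
 \sup_{|\omega-p_j^\pm|\le R\sqrt{\lambda_j}}
 \left|\frac{\varphi_j(\omega)}{\lambda_j}-v_*\Big(\frac{|\omega-p_j^\pm|}{\sqrt{\lambda_j}}\Big)\right|\to0 .
\]
\end{enumerate}
\end{theorem}

On $[0,a_n]$ the profile has the form $1-kr+r^2/2$. The quadratic term cancels the curvature of the sphere, so the tips in (iii) are asymptotically conical.

\begin{theorem}\label{thm:perimeter}
Let $P$ denote the perimeter. For every $n\ge2$ and $K\in\cA$,
\[
 \Lambda(K)-\Lambda(B)\ge c\,\big(P(K)-P(B)\big)^{3/2},
\]
and the exponent $3/2$ cannot be lowered.
\end{theorem}

In the plane, this exponent was proposed by Ftouhi and Lamboley \cite{FL}.

We now drop convexity. We normalize the torsion function $u_\Omega\in H^1_0(\Omega)$ by $-\Delta u_\Omega=n$, so that $T(\Omega)=\int|\nabla u_\Omega|^2=n\int u_\Omega$. Define
\[
 \cE(\Omega,z):=\int_\Omega\Big|\nabla u_\Omega+\frac{x-z}{\max\{1,|x-z|\}}\Big|^2dx .
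\]
We denote by $\capa(G)$ the infimum of $\|v\|^2_{H^1(\R^n)}$ over the functions with $v\ge1$ quasi-everywhere on $G$.

\begin{theorem}\label{thm:strong}
Let $\Omega\subset\R^n$, $n\ge2$, be open with $|\Omega|=|B|$. For every $z\in\R^n$,
\begin{equation}\label{eq:strong}
 T(B)-T(\Omega)\le\cE(\Omega,z)\le C\big(T(B)-T(\Omega)+|\Omega\triangle B(z)|^2\big).
\end{equation}
In particular, $T(B)-T(\Omega)$ is comparable to $\inf_z\cE(\Omega,z)$. If $z$ realizes $A(\Omega)$, then
\begin{equation}\label{eq:cap}
\begin{split}
 \cE(\Omega,z)&+\int_{\Omega\triangle B(z)}\min\{1,\dist(x,\partial B(z))\}\,dx\\
 &+\int_0^1t\,\capa\big(B_{1-t}(z)\setminus\Omega\big)\,dt
 \le C\delta_T(\Omega)\le C\delta_\Lambda(\Omega).
\end{split}
\end{equation}
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:perimeter} are proved in Section \ref{sec:convex}, and Theorem \ref{thm:strong} in Section \ref{sec:strong}. We first draw two consequences.

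\begin{corollary}\label{cor:inradius}
Let $\Omega\subset\R^2$ be a simply connected domain of area $\pi$, and let $t:=1-r_\Omega>0$. Then
\[
 \delta_\Lambda(\Omega)\ge\delta_T(\Omega)\ge c\,\frac{t^2}{\log(2/t)} .
\]
The order as $t\to0$ is optimal for both deficits, even among convex sets.
\end{corollary}

\begin{proof}
Take $z$ as in \eqref{eq:cap}. Since $1-3t/4>r_\Omega$, there is a point $x\in B_{1-3t/4}(z)\setminus\Omega$. The complement of $\Omega$ in the Riemann sphere is connected. Hence it contains a continuum that joins $x$ to $\partial B_{t/4}(x)$ inside $\overline{B_{t/4}(x)}\subset B_{1-t/2}(z)$. A planar continuum of diameter $\ell\le1$ has capacity at least $c/\log(2/\ell)$. The estimate follows by restricting the last integral in \eqref{eq:cap} to $(0,t/2)$. Optimality is shown in Lemma \ref{lem:examples}.
\end{proof}

The second consequence is a planar spectral analogue of the existence theorem of \cite{BCP}, and its proof follows their scheme. No perimeter factor is needed. We do not identify the minimizer.

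\begin{corollary}
Let $n=2$ and $D(K):=\Lambda(K)/\Lambda(B)-1$. The functional
\[
 \cQ(K):=\frac{D(K)\log\big(D(K)+D(K)^{-1}\big)}{\lambda_*(K)^2},
\]
set equal to $+\infty$ on discs, attains its minimum on $\cA$.
\end{corollary}

\begin{proof}
If $\lambda_*(K_j)\to0$, then $D(K_j)\to0$, and Theorem \ref{thm:main} gives $D(K_j)\ge(4-o(1))\Psi_2(\lambda_*(K_j))$. Hence $\liminf\cQ(K_j)\ge8$. The square of area $\pi$ has $\Lambda=2\pi$, so $0.086<D<0.087$, and it has $\lambda_*\ge\sqrt{\pi/2}-1>1/4$. Thus $\cQ<4$ for the square, and minimizing sequences stay away from discs.

Every $K\in\cA$ lies in a strip of width $2\pi/\diam K$ parallel to a diameter. Therefore $\Lambda(K)\ge(\diam K)^2/4$. Since $\lambda_*(K)\le\diam K$, we get $\cQ(K)\to\infty$ as $\diam K\to\infty$. We conclude by Blaschke's selection theorem and the continuity of $\Lambda$ and $\lambda_*$ on $\cA$.
\end{proof}

\section{Proof of the sharp bounds for convex bodies}\label{sec:convex}

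We write $\|\cdot\|$ for the norm of $L^2(S)$. Let $H\varphi$ be the harmonic extension of $\varphi$ to $B$, and let $\varphi_\ell$ be the component of $\varphi$ of degree $\ell$ in spherical harmonics. We shall use the classical formulas
\begin{equation}\label{eq:Douglas}
 \cD(\varphi):=\int_B|\nabla H\varphi|^2=\sum_{\ell}\ell\,\|\varphi_\ell\|^2
 =\frac1{s_{n-1}}\iint_{S\times S}\frac{|\varphi(x)-\varphi(y)|^2}{|x-y|^n}.
\end{equation}

We begin with two elementary facts. The first one is Fuglede's slope estimate \cite{Fuglede}.

\begin{lemma}\label{lem:geometry}
Let $K\in\cA$ and $\eps:=d_H(K,B)$. If $\eps\le1/2$, then $|\varphi|\le\eps$ and $|\nabla\varphi|\le C\sqrt\eps$. If $K$ has barycenter $0$ and $\lambda_*(K)\le1$, then $\eps\le C\lambda_*(K)$.
\end{lemma}

\begin{proof}
In the first case $B_{1-\eps}\subset K\subset \overline{B_{1+\eps}}$. At a boundary point $x$ with outer normal $\nu$ we thus have $x\cdot\nu\ge1-\eps$ and $|x|\le1+\eps$. The angle between $x$ and $\nu$ is $O(\sqrt\eps)$ and stays away from $\pi/2$, and its tangent is $|\nabla\varphi|/(1+\varphi)$.

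In the second case let $z$ realize $\lambda_*(K)$. Comparing the integrals of $x-z$ over $K$ and over $B(z)$ gives $|B||z|\le2|K\triangle B(z)|\le C\lambda_*(K)$.
\end{proof}

The next lemma expands the deficits without any control of the curvature.

\begin{lemma}\label{lem:expansion}
There is $\eps_0>0$ such that the following holds for $K\in\cA$ with $\eps:=d_H(K,B)\le\eps_0$. For $F=T$ and $F=\Capa$,
\begin{equation}\label{eq:expansion}
 \big|s_{n-1}\delta_F(K)-\cD(\varphi)+\|\varphi\|^2\big|\le C\sqrt\eps\,\big(\cD(\varphi)+\|\varphi\|^2\big),
\end{equation}
and
\begin{equation}\label{eq:upper}
 s_{n-1}\delta_\Lambda(K)\le(1+C\sqrt\eps)\,\cD(\varphi)+C\|\varphi\|^2 .
\end{equation}
If moreover $K$ has barycenter $0$, then for all three functionals
\begin{equation}\label{eq:coercive}
 \|\varphi\|^2\le\cD(\varphi),\qquad c\,\cD(\varphi)\le\delta_F(K)\le C\,\cD(\varphi).
\end{equation}
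\end{lemma}

\begin{proof}
The map $\Phi(x)=(1+\varphi(x/|x|))x$ sends $B$ onto $K$, and $|D\Phi-I|\le C\sqrt\eps$ by Lemma \ref{lem:geometry}. Let $G$ be a fixed function, smooth near $1$, with $G(1)=0$ and $G'(1)=b\neq0$. We change variables by $\Phi$ and use the double integral in \eqref{eq:Douglas}. This shows that the least Dirichlet integral in $K$ with boundary values $G(|x|)$ is
\begin{equation}\label{eq:interior}
 (1+O(\sqrt\eps))\,b^2\,\cD(\varphi).
\end{equation}
For $n\ge3$, the decaying harmonic extension of $\varphi_\ell$ to $\R^n\setminus B$ has energy $(\ell+n-2)\|\varphi_\ell\|^2$. So the least Dirichlet integral in $\R^n\setminus K$, among functions vanishing at infinity with these boundary values, is
\begin{equation}\label{eq:exterior}
 (1+O(\sqrt\eps))\,b^2\big(\cD(\varphi)+(n-2)\|\varphi\|^2\big).
\end{equation}
The volume constraint $\int_S((1+\varphi)^n-1)=0$ gives, for each fixed $k\ne0$,
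\begin{equation}\label{eq:volume}
 \int_S\frac{(1+\varphi)^k-1}k=\Big(\frac{k-n}2+O(\eps)\Big)\|\varphi\|^2 .
\end{equation}
Finally $F(K)/F(B)=1+O(\eps)$ by monotonicity under inclusion. Hence linearizing the logarithm in $\delta_F$ costs only a factor $1+O(\eps)$.

\emph{Torsion.} Let $U=(1-|x|^2)/2$. The function $u_K-U$ is harmonic in $K$ and equals $-U$ on $\partial K$. Since $\int\nabla u_K\cdot x=-T(K)$, formula \eqref{eq:volume} with $k=n+2$ gives
\[
 \int_K|\nabla(u_K-U)|^2=\int_K|x|^2-T(K)=T(B)-T(K)+(1+O(\eps))\|\varphi\|^2 .
\]
Now \eqref{eq:expansion} follows from \eqref{eq:interior} and $T(B)=s_{n-1}/(n+2)$.

\emph{Capacity.} Let $v$ be the capacitary potential of $K$, so that $\Capa(K)=\int|\nabla v|^2$, and let $U=|x|^{2-n}$. Integration by parts gives $\int_{\R^n\setminus K}\nabla v\cdot\nabla U=(n-2)s_{n-1}=\Capa(B)$. By \eqref{eq:volume} with $k=2-n$,
\[
 \int_{\R^n\setminus K}|\nabla(v-U)|^2=\Capa(K)-\Capa(B)+(n-2)^2(n-1+O(\eps))\|\varphi\|^2 .
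\]
Now \eqref{eq:expansion} follows from \eqref{eq:exterior} with $b=n-2$.

\emph{Eigenvalue.} Let $\Lambda_0=\Lambda(B)$. Let $U$ be the smooth radial solution of $-\Delta U=\Lambda_0U$ in $\R^n$ with $\int_BU^2=1$ and $U(0)>0$. By Rellich's identity, $|\nabla U|^2=2\Lambda_0/s_{n-1}$ on $S$. Let $h$ be harmonic in $K$ with $g:=U+h\in H^1_0(K)$. Then $|h|\le C\eps$, so $\int_Kg^2=1+O(\eps)$.

Put $J(v)=\int_K(|\nabla v|^2-\Lambda_0v^2)$. The functions $U$ and $g$ are orthogonal for $J$, so $J(g)=J(h)-J(U)$. The integrand of $J(U)$ is smooth and radial and has integral zero over $B$. Since $|K|=|B|$, it follows that $|J(U)|\le C\|\varphi\|^2$. Hence
\[
 (\Lambda(K)-\Lambda_0)\int_Kg^2\le J(g)\le\int_K|\nabla h|^2+C\|\varphi\|^2,
\]
and \eqref{eq:interior} gives \eqref{eq:upper}.

Finally, suppose that the barycenter is $0$, that is, $\int_S(1+\varphi)^{n+1}\omega=0$. With the volume constraint this gives $\|\varphi_0\|+\|\varphi_1\|\le C\eps\|\varphi\|$. Thus $\|\varphi\|^2\le\frac12\cD(\varphi)+C\eps^2\|\varphi\|^2$, and $\|\varphi\|^2\le\frac23\cD(\varphi)$ if $\eps_0$ is small. Now \eqref{eq:coercive} follows from \eqref{eq:expansion}, \eqref{eq:upper} and \eqref{eq:KJ}.
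\end{proof}

We now solve the limit problem. Let $n\ge3$, $d:=n-1$ and $\R^n_+=\R^d\times(0,\infty)$. Let $\cH$ be the Hilbert space of functions $V\in L^{2n/(n-2)}(\R^n_+)$ with $\nabla V\in L^2$, with scalar product $\langle V,V'\rangle=\int\nabla V\cdot\nabla V'$. We denote the trace of $V$ on $\R^d$ by $v$, and set
\[
 \cC:=\{V\in\cH:\ v(y)-|y|^2/2\text{ is concave on }\R^d\}.
\]
For every $n\ge2$ we put
\[
 q:=\frac{n+2}2,\qquad E:=\frac{s_{n-1}\gamma_n}2 .
\]
For $n\ge3$ we also put $\varrho:=d^2\big(\frac d{d+2}\big)^{(d-1)/2}$. Then $\varrho=2\sqrt2$ for $n=3$, $\varrho=27/5$ for $n=4$, and $\varrho>d^2/e>27/5$ for $n\ge5$.

\begin{lemma}\label{lem:halfspace}
Let $n\ge3$, $V\in\cC$ and $h,h'>0$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $v(0)=h$, then $\|V\|_\cH^2\ge Eh^q$. For $h=1$, equality holds for exactly one $V_*\in\cC$, whose trace is $v_*(|y|)$.
\item If $v(y_0)=-h'$ for some $y_0$, then $\|V\|_\cH^2\ge\varrho E(h')^q$.
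\item If $n=3$ and both assumptions hold, then $\|V\|_\cH^2\ge Eh^q+\varrho E(h')^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We superpose equilibrium potentials of flat discs, a classical device for mixed boundary value problems \cite{Sneddon}. Let
\[
 \beta:=\frac{2s_{d-2}}{s_{d-1}}=\Big(\int_0^{\pi/2}\sin^{d-2}\theta\,d\theta\Big)^{-1},\qquad
 \kappa:=\frac{s_d\,s_{d-2}}{s_{d-1}} .
\]
The equilibrium potential $Z_t\in\cH$ of the disc $\{|y|\le t\}\times\{0\}$ is given by the formula for ellipsoidal conductors:
\[
 Z_t(y,x_n)=\beta\int_0^{\arctan(t/\sqrt\zeta)}\sin^{d-2}\theta\,d\theta,
 \qquad\text{where}\quad \frac{|y|^2}{t^2+\zeta}+\frac{x_n^2}\zeta=1,\quad \zeta>0 .
\]
Its trace at $|y|=r$ is $\beta\int_0^{\pi/2}1_{\{r\sin\theta\le t\}}\sin^{d-2}\theta\,d\theta$. Its outer normal derivative is $\beta(t^2-r^2)^{-1/2}$ on the disc and $0$ outside, with total mass $\kappa t^{d-1}$. In particular $\langle Z_s,Z_t\rangle=\kappa\min\{s,t\}^{d-1}$.

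Let $g\in C^1([0,a])$ with $g(a)=0$, extended by zero, and let $V_g:=-\int_0^ag'(t)Z_t\,dt$. Fubini's theorem gives
\begin{gather}
 v_g(r)=\beta\int_0^{\pi/2}g(r\sin\theta)\sin^{d-2}\theta\,d\theta,\qquad
 \|V_g\|_\cH^2=\kappa(d-1)\int_0^ag^2t^{d-2}\,dt,\label{eq:abel}\\
 \langle V_g,V\rangle=\int_{|y|<a}\nu_g(|y|)\,v(y)\,dy,\qquad
 \nu_g(r):=-\beta\int_r^a\frac{g'(t)\,dt}{\sqrt{t^2-r^2}} .\label{eq:charge}
\end{gather}
Put $b:=d/(2(d-1))$. The first formula in \eqref{eq:abel} transforms $bt^2$ into $r^2/2$. The scaling $V\mapsto hV(\cdot/\sqrt h)$ preserves $\cC$ and multiplies the energy by $h^q$. So in (a) and (b) we may assume $h=h'=1$.

(a) Take $a=a_n$, $g=g_*$ and $V_*:=V_{g_*}$. Since $a^2=2(d-1)(d+2)/d^2$, we have $g(t)=1-2bt_0t+bt^2$ on $[0,a]$, where $t_0=\frac{d+1}{d+2}\,a$. Hence
\[
 v_*(r)=1-kr+r^2/2\qquad\text{on }[0,a],
\]
for some $k>0$. Since $t_0<a$, we have $g'(a^-)>0$. Therefore $g(t)-bt^2$ is concave and decreasing on $[0,\infty)$. By \eqref{eq:abel} the same is true of $v_*(r)-r^2/2$, and so $V_*\in\cC$.

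Direct integration gives
\[
 \int_0^ag\,t^{d-1}dt=0,\qquad \int_0^ag^2t^{d-2}dt=\frac{8a^{d-1}}{d^2(d^2-1)(d+3)} .
\]
The second identity says that $\|V_*\|_\cH^2=E$. The first one, by Fubini's theorem and an integration by parts, says that
\begin{equation}\label{eq:moment}
 \int_0^a\nu_g(r)\,r^d\,dr=0 .
\end{equation}
With $r=a/\cosh\tau$ we compute $\nu_g(r)=2b\beta(t_0\tau-a\tanh\tau)$. The quotient $\tanh\tau/\tau$ decreases from $1$ to $0$. Thus there is $r_0\in(0,a)$ such that $\nu_g>0$ on $(0,r_0)$ and $\nu_g<0$ on $(r_0,a)$.

Let $V\in\cC$ with $v(0)=1$, and let $e\in\R^d$ be a unit vector. The function $v(re)-v_*(r)$ is concave on $[0,a]$ and vanishes at $0$. Hence $f(r):=(v(re)-v_*(r))/r$ is nonincreasing. By \eqref{eq:moment},
\[
 \int_0^a\nu_g(r)\big(v(re)-v_*(r)\big)r^{d-1}dr=\int_0^a\nu_g(r)\big(f(r)-f(r_0)\big)r^d\,dr\ge0 .
\]
Integrating in $e$, we obtain
\begin{equation}\label{eq:dual-out}
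 \langle V,V_*\rangle\ge\|V_*\|_\cH^2 .
\end{equation}
Therefore $\|V\|_\cH^2\ge E+\|V-V_*\|_\cH^2$, which proves (a).

(b) We may assume $y_0=0$. Take $g_0(t)=1-bt^2$ on $[0,b^{-1/2}]$; for $d=2$ this gives Hertz's contact solution. Then $\nu_{g_0}\ge0$, and $v_{g_0}=1-r^2/2$ on the support of $\nu_{g_0}$. By concavity, $v(y)\le-1+\ell(y)+|y|^2/2$ for some linear function $\ell$. Since $\nu_{g_0}$ is radial, \eqref{eq:charge} gives
\begin{equation}\label{eq:dual-in}
 \langle V,-V_{g_0}\rangle\ge\|V_{g_0}\|_\cH^2=\frac{8\kappa\,b^{-(d-1)/2}}{(d+1)(d+3)}=\varrho E .
\end{equation}
The Cauchy--Schwarz inequality proves (b).

(c) For $n=3$ we have $k=3\sqrt2/\pi<\sqrt2$, so $v_*>0$ on $[0,a_3]$. Testing \eqref{eq:charge} with the negative part of $V_*$ shows that $V_*\ge0$. Let $V_+$ be $V_*$ rescaled by $h$. Let $V_-$ be $V_{g_0}$ rescaled by $h'$ and centered at $y_0$. Since $\nu_{g_0}\ge0$, we have $\langle V_+,V_-\rangle\ge0$. By \eqref{eq:dual-out} and \eqref{eq:dual-in},
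\[
 \|V\|_\cH^2\ge2\langle V,V_+-V_-\rangle-\|V_+-V_-\|_\cH^2\ge\|V_+\|_\cH^2+\|V_-\|_\cH^2 .\qedhere
\]
\end{proof}

Next we transfer these bounds to the sphere. Consider bodies $K_j\in\cA$ with barycenter $0$ such that
\begin{equation}\label{eq:sequence}
 0<\lambda_j:=\lambda_*(K_j)\to0,\qquad \sup_j\frac{\delta_F(K_j)}{\Psi_n(\lambda_j)}<\infty .
\end{equation}
By Lemma \ref{lem:geometry},
\begin{equation}\label{eq:lip}
 |\varphi_j|\le C\lambda_j,\qquad|\nabla\varphi_j|\le C\sqrt{\lambda_j} .
\end{equation}
By \eqref{eq:coercive}, the functions $W_j:=H\varphi_j/\sqrt{\Psi_n(\lambda_j)}$ are bounded in $H^1(B)$. Along a subsequence, $W_j\rightharpoonup W$ in $H^1(B)$ and $|\nabla W_j|^2dx$ converges weakly to a measure $\mu$ on $\overline B$.

Let $\sigma\in\{-1,1\}$ and $h>0$. We say that there is a \emph{displacement of sign $\sigma$ and height $h$ at $p\in S$} if $\sigma\varphi_j(p_j)/\lambda_j\to h$ for some sequence $p_j\to p$.

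\begin{lemma}\label{lem:atoms}
A displacement of height $h$ at $p$ implies $\mu(\{p\})\ge Eh^q$. If $n\ge3$ and its sign is negative, then $\mu(\{p\})\ge\varrho Eh^q$. If $n\le3$ and there are displacements of opposite signs and heights $h,h'$ at $p$, then $\mu(\{p\})\ge E(h^q+(h')^q)$.
\end{lemma}

\begin{proof}
Let first $n\ge3$. Identify $p_j^\perp$ with $\R^d$ and set
\[
 \Theta_j(y,t):=(1-t)\frac{p_j+y}{\sqrt{1+|y|^2}},\qquad
 V_j(x):=\lambda_j^{-1}H\varphi_j\big(\Theta_j(\sqrt{\lambda_j}\,x)\big).
\]
The differential of $\Theta_j$ at $0$ is an isometry. Hence, on a fixed half-ball, the Dirichlet integral and the $L^{2n/(n-2)}$ norm of $V_j$ are asymptotic to those of $W_j$ on the corresponding shrinking neighborhood of $p_j$. Along a subsequence, $V_j$ therefore converges weakly in $H^1$ on half-balls to some $V\in\cH$ with $\|V\|_\cH^2\le\mu(\{p\})$. By \eqref{eq:lip} the traces $v_j$ converge locally uniformly, and $v(0)=\sigma h$.

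Let $N_j(x)=|x|/(1+\varphi_j(x/|x|))$ be the gauge of $K_j$. The functions
\[
 y\mapsto\frac{N_j(p_j+\sqrt{\lambda_j}\,y)-1}{\lambda_j}=\frac{|y|^2}2-v_j(y)+o(1)
\]
are convex, so $V\in\cC$. Lemma \ref{lem:halfspace}(a),(b) gives the first two claims.

Suppose now that $n=3$ and that $p_j'\to p$ gives a displacement of the opposite sign. We may assume that the sign for $p_j$ is positive. If $|p_j-p_j'|/\sqrt{\lambda_j}\to\infty$, the two blow-ups take place in disjoint regions and their energies add. Otherwise, along a subsequence, both displacements appear in the same limit $V$, and Lemma \ref{lem:halfspace}(c) applies.

Let now $n=2$, so that $E=2\pi$ and $q=2$. We use circular means, as in \cite{BCP}. Let $\Theta_j$ be a fixed M\"obius map of the upper half-plane onto $B$, followed by the rotation that gives $\Theta_j(0)=p_j$. Put $f_j:=(\sigma H\varphi_j)_+\circ\Theta_j$, and let $m_j(r)$ be the mean of $f_j$ over the upper half-circle of radius $r$.

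By \eqref{eq:lip}, the harmonic functions $\lambda_j^{-1}H\varphi_j(\Theta_j(\sqrt{\lambda_j}\,\cdot))$ are uniformly bounded and have uniformly Lipschitz boundary values. So they are equicontinuous at $0$. Given $\eta\in(0,h)$, there is therefore $c_\eta>0$ such that $m_j(r_j)\ge(h-\eta)\lambda_j$ for $r_j=c_\eta\sqrt{\lambda_j}$ and large $j$. Since $\|H\varphi_j\|_{L^2(B)}=o(\lambda_j)$, there are also radii $R_j\in(\eta/2,\eta)$ with $m_j(R_j)=o(\lambda_j)$. By the Cauchy--Schwarz inequality,
\[
 \int_{\R^2_+\cap B_\eta}|\nabla f_j|^2\ge\pi\int_{r_j}^{R_j}(m_j')^2\,r\,dr
 \ge\frac{\pi(m_j(r_j)-m_j(R_j))^2}{\log(R_j/r_j)}
 \ge\big(2\pi(h-\eta)^2-o(1)\big)\Psi_2(\lambda_j).
\]
We use conformal invariance and let $j\to\infty$, then $\eta\to0$. This gives $\mu(\{p\})\ge2\pi h^2$. The Dirichlet integrals of the positive and negative parts of $H\varphi_j$ add, which gives the last claim.
\end{proof}

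The matching examples are obtained by placing a profile at two opposite poles.

\begin{lemma}\label{lem:examples}
The lower limit in Theorem \ref{thm:main}{\rm(ii)} is at most $\gamma_n$. Moreover, for $n=2$ and small $\lambda$, there is $K\in\cA$ with $1-r_K=(1+o(1))\lambda$ and $\delta_\Lambda(K)\le C\Psi_2(\lambda)$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth, uniformly small function on $S$ with $\nabla^2\chi+\chi I\le I$. Then the $1$-homogeneous extension of $1-\chi$ is convex. So there is a body $K[\chi]\in\cA$ with radial function $\alpha/(1-\chi)$, where $\alpha=1+O(\|\chi\|_{L^1})$. By \eqref{eq:Douglas} and Lemma \ref{lem:expansion},
\begin{equation}\label{eq:test}
 s_{n-1}\delta_F(K[\chi])\le(1+o(1))\,\cD(\chi)+C\|\chi\|^2\qquad\text{as }\|\chi\|_\infty\to0 .
\end{equation}
We shall also use the obvious bound $\lambda_*(K)\ge\frac12\diam K-1$.

Let $n\ge3$. Mollify $V_*$ in $y$, multiply it by a cutoff function at a large scale $R$, and then by a constant slightly less than $1$. The mollified trace and its gradient are bounded, so the cutoff raises the upper bound on the Hessian by at most $O(1/R)$. We obtain a compactly supported $V\in\cH$ with smooth trace and with $D^2v\le(1-\eta)I$ for some $\eta>0$. We can make $v(0)$ and $\|V\|_\cH^2$ as close to $1$ and $E$ as we wish.

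For $\omega=(\omega',\omega_n)\in S$ let $\chi(\omega)=\lambda v(\omega'/\sqrt\lambda)$. This function is supported near the two poles, and it is admissible for small $\lambda$. The extension $r\omega\mapsto\lambda V(\omega'/\sqrt\lambda,(1-r)/\sqrt\lambda)$ shows that $\cD(\chi)\le(2\|V\|_\cH^2+o(1))\lambda^q$. Moreover $\|\chi\|^2=O(\lambda^{q+1/2})$ and $\alpha=1+o(\lambda)$, so $\lambda_*(K[\chi])\ge(v(0)-o(1))\lambda$. By \eqref{eq:test}, the lower limit is at most $2E/s_{n-1}=\gamma_n$.

Let $n=2$. Take a smooth $\zeta:\R\to[0,1]$ with $\zeta=0$ on $(-\infty,\eta]$, $\zeta=1$ on $[1,\infty)$ and $\int(\zeta')^2\le1+2\eta$, where $\eta$ is small. Let $\chi$ be the restriction to $S$ of
\[
 X(x)=\lambda\sum_\pm\zeta\Big(\frac{\log|x\pm e_1|}{\log\sqrt\lambda}\Big).
\]
The $C^2$ norm of $X$ is $O(1/|\log\lambda|)$, so both $\chi$ and $-\chi$ are admissible. We have
\[
 \cD(\chi)\le\int_B|\nabla X|^2\le4\pi(1+2\eta)\Psi_2(\lambda),\qquad
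 \|\chi\|^2=O(\lambda^{2+\eta/2}),\qquad \alpha=1+o(\lambda).
\]
Since $\lambda_*(K[\chi])\ge(1-o(1))\lambda$, the lower limit is at most $2=\gamma_2$. The body $K[-\chi]$ is centrally symmetric, so its inradius is the minimum of its radial function, namely $1-(1+o(1))\lambda$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with (ii). By Lemma \ref{lem:examples} only the lower bound remains. It suffices to consider a sequence as in \eqref{eq:sequence} along which $\delta_F(K_j)/\Psi_n(\lambda_j)$ converges. Let $W$ and $\mu$ be as above.

The traces of $W_j$ converge strongly in $L^2(S)$. The trace of $W$ has mean zero by \eqref{eq:volume}, so $\int_B|\nabla W|^2\ge\int_SW^2$. Also $\mu\ge|\nabla W|^2dx$ by lower semicontinuity. Therefore \eqref{eq:expansion}, combined with \eqref{eq:KJ} if $F=\Lambda$, gives
\begin{equation}\label{eq:mass}
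 s_{n-1}\lim_j\frac{\delta_F(K_j)}{\Psi_n(\lambda_j)}\ge\mu(\overline B)-\int_SW^2\ge M:=\sum_{p\in S}\mu(\{p\}).
\end{equation}
We have to prove that $M\ge2E$.

Let $z_j$ minimize $\|\varphi_j-z\cdot\omega\|_{L^\infty(S)}$, and call the minimum $\lambda_j'$. Then $|z_j|\le C\lambda_j$, and the radial function of $B(z_j)$ is $1+z_j\cdot\omega+O(\lambda_j^2)$. The Hausdorff distance is at most the uniform distance of the radial functions, so $\lambda_j'\ge\lambda_j-C\lambda_j^2$.

By the minimality of $z_j$, the origin lies in the convex hull of the vectors $\sigma p$, with $p\in S$ and $\sigma=\pm1$, for which $\sigma(\varphi_j(p)-z_j\cdot p)=\lambda_j'$. Carath\'eodory's theorem gives points $p_j^i$, signs $\sigma^i_j$ and weights $\alpha_j^i\ge0$, for $0\le i\le n$, such that
\[
 \sum_i\alpha_j^i=1,\qquad\sum_i\alpha_j^i\sigma_j^ip_j^i=0,\qquad\sum_i\alpha_j^i\sigma_j^i\varphi_j(p_j^i)=\lambda_j' .
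\]
Along a subsequence these converge to $p^i$, $\sigma^i$, $\alpha^i$, and $\sigma_j^i\varphi_j(p_j^i)/\lambda_j\to h^i$. Then
\[
 \sum_i\alpha^i=1,\qquad \sum_i\alpha^i\sigma^ip^i=0,\qquad\sum_i\alpha^ih^i\ge1 .
\]
Discard the indices with $\alpha^i=0$, and group the others into classes according to the pair $(p^i,\sigma^i)$. Call the largest $h^i$ in a class its height. By the second relation, no class has total weight greater than $1/2$. So there are at least two classes, and the two largest heights $h\ge h'$ satisfy
\[
 h+h'\ge2 .
\]
We apply Lemma \ref{lem:atoms} in three cases.

If $h'\le0$, then $h\ge2$ and $M\ge2^qE>2E$.

If $h'>0$, and either the two classes sit at different points or $n\le3$, then
\[
 M\ge E\big(h^q+(h')^q\big)\ge2E,
\]
and equality requires $h=h'=1$.

In the remaining case $n\ge4$, and the two classes sit at the same point with opposite signs. If $M\le2E$, then
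\[
 h+h'\le2^{1/q}+(2/\varrho)^{1/q}\le2^{1/q}+(10/27)^{1/q}<2 .
\]
The last inequality holds for $q=3$, where the sum is less than $1.26+0.72$. It then holds for all $q\ge3$ by the monotonicity of power means. This contradiction shows that $M>2E$. The proof of (ii) is complete.

We turn to (iii). Now $M=2E$ by \eqref{eq:mass}, so $h=h'=1$. Since $\sum\alpha^ih^i\ge1$, every class has height $1$. No class has negative sign, because $\varrho>2$. Hence the classes sit at different points, and each contributes at least $E$ to $M$. There are therefore exactly two classes. They are antipodal because $\sum\alpha^ip^i=0$, and $\mu$ has mass $E$ at each of the two points. The blow-up limits in the proof of Lemma \ref{lem:atoms} thus satisfy $v(0)=1$ and $\|V\|_\cH^2\le E$. By Lemma \ref{lem:halfspace}(a) they equal $V_*$. Since the traces converge locally uniformly, (iii) follows.

Finally, suppose that (i) fails. Then $\delta_F(K_j)/\Psi_n(\min\{\lambda_*(K_j),1/2\})\to0$ for some sequence. By \eqref{eq:BDV} and \eqref{eq:KJ}, translates of $K_j$ converge to $B$ in measure. For convex bodies this implies Hausdorff convergence. So $\lambda_*(K_j)\to0$, which contradicts (ii).
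\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perimeter}]
Let $K$ have barycenter $0$. As in the last paragraph, there is $\delta_0>0$ such that $\delta_\Lambda(K)\le\delta_0$ implies $d_H(K,B)\le\eps_0$, where we take $\eps_0$ as small as needed.

If $\delta_\Lambda(K)>\delta_0$, then $\Lambda(K)-\Lambda(B)\ge c\Lambda(K)$. We combine the Hersch--Protter inequality $\Lambda(K)\ge\pi^2/(4r_K^2)$, see \cite{Protter}, with $r_KP(K)\le n|K|$. This gives $\Lambda(K)\ge cP(K)^2\ge cP(K)^{3/2}$, as required.

Suppose now that $\delta_\Lambda(K)\le\delta_0$. Let $N=1/(1+\varphi)$, let $x\in S$ be a point of differentiability of $N$, and put $g=|\nabla N(x)|\le1$. By the convexity of the gauge, for all $y\in S$,
\[
 N(y)\ge N(x)\,x\cdot y+\nabla N(x)\cdot y\ge N(x)+\nabla N(x)\cdot(y-x)-|y-x|^2 .
\]
Consider the sector where $|y-x|\le g/4$ and $\nabla N(x)\cdot(y-x)\ge g|y-x|/2$. There we have $N(y)-N(x)\ge g|y-x|/4$. Integrating over this sector, we get
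\[
 \int_S\frac{|N(y)-N(x)|^2}{|y-x|^n}\,dy\ge cg^3 .
\]
By \eqref{eq:Douglas} and \eqref{eq:coercive}, it follows that $\delta_\Lambda(K)\ge c\int_S|\nabla\varphi|^3$. On the other hand, $\int_S(1+\varphi)^{n-1}\le s_{n-1}$ by H\"older's inequality and the volume constraint. Hence
\[
 P(K)=\int_S(1+\varphi)^{n-2}\sqrt{(1+\varphi)^2+|\nabla\varphi|^2}\le P(B)+C\int_S|\nabla\varphi|^2 .
\]
Another application of H\"older's inequality proves the estimate.

For optimality take $K[\chi]$ with $\chi=\frac12k^{-2}\cos(k\omega_1)$ and $k\to\infty$. Since $\cD(\chi)\le\|\chi\|\|\nabla\chi\|\le Ck^{-3}$, formula \eqref{eq:test} gives $\delta_\Lambda\le Ck^{-3}$. The formula for the perimeter gives $P(K[\chi])-P(B)\ge c\|\nabla\chi\|^2-C\|\chi\|^2\ge ck^{-2}$.
\end{proof}

\section{Proof of the strong form for open sets}\label{sec:strong}

For a general open set there is no radial function, and no trace inequality on $\partial\Omega$. We replace them by two radial integrations by parts, one outside the ball and one inside.

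\begin{proof}[Proof of Theorem \ref{thm:strong}]
Assume $z=0$, and extend $u=u_\Omega$ by zero. We use the standard facts that $0\le u\le1/2$, that $\Delta u\ge-n$ in $\R^n$, and that $u=0$ quasi-everywhere and $\nabla u=0$ almost everywhere outside $\Omega$. Set
\[
 U=\frac{1-|x|^2}2,\qquad \xi=\frac x{\max\{1,|x|\}},\qquad f=(\nabla u+\xi)1_\Omega,\qquad \cE=\int|f|^2,
\]
\[
 D=T(B)-T(\Omega)\ge0,\qquad m=|\Omega\setminus B|=|B\setminus\Omega|,\qquad L=m^2+m\cE .
\]
Let $\theta=n-(n-1)/|x|$, which takes values in $[1,n]$ on $B^c=\R^n\setminus B$. Then $\dv\xi=n-\theta1_{B^c}$ and $\int_\Omega|\xi|^2=T(B)+2\int_{B\setminus\Omega}U$. Expanding the square in $\cE$ and integrating by parts, we obtain
\begin{equation}\label{eq:identity}
 \cE=D+2Y_{\rm in}+2Y_{\rm out},\qquad Y_{\rm in}:=\int_{B\setminus\Omega}U,\qquad Y_{\rm out}:=\int_{B^c}\theta u .
\end{equation}
This proves the first inequality in \eqref{eq:strong}, and shows that $Y_{\rm in},Y_{\rm out}\le\cE$.

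Since $\cE\le C$, in the second inequality we may assume that $m\le m_0$, with $m_0$ small. Let $\eta\in(0,1)$ be a parameter, to be fixed before $m_0$.

\emph{Step 1: the trace on the sphere.} Integration along rays gives
\begin{equation}\label{eq:L1trace}
 \int_Su\le\int_{B^c}|\nabla u|\le m+\sqrt{m\cE}\le2\sqrt L .
\end{equation}
The function $(u-U)_+\in H^1(B)$ has trace $u$ on $S$, and its gradient is bounded by $|f|$. So $\cD(u|_S)\le\cE$. We estimate the spherical harmonics of degree at least $1/\eta$ by \eqref{eq:Douglas}, and the remaining ones by \eqref{eq:L1trace}. This gives
\begin{equation}\label{eq:L2trace}
 \int_Su^2\le\eta\cE+C_\eta L .
\end{equation}

\emph{Step 2: the outer term.} Let $X_{\rm out}=\int_{B^c}u^2$. We apply the Sobolev inequality in $BV(\R^n)$ to $u^21_{B^c}$, and bound its jump on $S$ by integration along rays. With H\"older's inequality we get
\[
 X_{\rm out}\le Cm^{1/n}\int_{B^c}u|\nabla u|\le Cm^{1/n}\big(Y_{\rm out}+\sqrt{X_{\rm out}\cE}\big).
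\]
Hence $X_{\rm out}\le Cm^{1/n}\cE$. On $B^c$ we have $u=u\,f\cdot\xi-\frac12\nabla(u^2)\cdot\xi$. We multiply by $\theta$ and integrate by parts. Since $\theta=1$ on $S$ and $\dv(\theta\xi)$ is bounded, \eqref{eq:L2trace} gives
\begin{equation}\label{eq:out}
 Y_{\rm out}\le n\sqrt{X_{\rm out}\cE}+\frac12\int_Su^2+CX_{\rm out}\le C\big(\eta+m^{1/(2n)}\big)\cE+C_\eta L .
\end{equation}

\emph{Step 3: the inner term.} Let $w=(U-u)_+\in H^1_0(B)$ and $X_{\rm in}=\int_Bw^2$. On $B\setminus\Omega$ we have $w=U$ and $\nabla w=-x$ almost everywhere. On $B\cap\Omega$ we have $|\nabla w|\le|f|$. The identity $\int_B\dv(w^2x)=0$ therefore reads
\[
 \int_{B\setminus\Omega}U|x|^2=\frac n2X_{\rm in}+\int_{B\cap\Omega}w\,x\cdot\nabla w .
\]
Since $|x|^2=1-2U$, it follows that
\begin{equation}\label{eq:in1}
 Y_{\rm in}\le CX_{\rm in}+\sqrt{X_{\rm in}\cE}\le\eta\cE+C\eta^{-1}X_{\rm in}.
\end{equation}

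The function $(u-U)_+$ is subharmonic in $B$, so its integral over $B$ is at most $\frac1n\int_Su$. Also $\int_B(U-u)=D/n+\int_{B^c}u$, and $\int_{B^c}u\le m/2$. With \eqref{eq:L1trace} this gives
\[
 I:=\int_Bw\le C(D+\sqrt L),\qquad\text{hence}\qquad I^2\le C(D+L).
\]
The set where $w>\eta^{-2n}I$ has measure at most $\eta^{2n}$. On this set we apply the H\"older and Sobolev inequalities to $w^2$, and obtain
\[
 X_{\rm in}\le\eta^{-2n}I^2+C\eta^2\int_Bw|\nabla w|\le\eta^{-2n}I^2+C\eta^2\big(Y_{\rm in}+\sqrt{X_{\rm in}\cE}\big).
\]
By Young's inequality and $Y_{\rm in}\le\cE$,
\begin{equation}\label{eq:in2}
 X_{\rm in}\le C\eta^2\cE+C_\eta(D+L).
\end{equation}

We now insert \eqref{eq:out}, \eqref{eq:in1} and \eqref{eq:in2} in \eqref{eq:identity}:
\[
 \cE\le\big(C\eta+Cm^{1/(2n)}+C_\eta m\big)\cE+C_\eta(D+m^2).
\]
Choose $\eta$ and then $m_0$ so that the coefficient of $\cE$ is at most $1/2$. Together with \eqref{eq:in2}, this gives
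\begin{equation}\label{eq:final}
 \cE+X_{\rm in}\le C(D+m^2).
\end{equation}
This estimate is trivial for $m>m_0$. So \eqref{eq:strong} is proved. If $z$ realizes $A(\Omega)$, then \eqref{eq:BDV} shows that the right-hand side of \eqref{eq:final} is at most $CD\le C\delta_T(\Omega)$.

\emph{Step 4: the geometric terms.} By \eqref{eq:final} and \eqref{eq:KJ}, it remains to bound the two integrals in \eqref{eq:cap} by $C(\cE+X_{\rm in})$.

In the first one, the part over $B\setminus\Omega$ is at most $2Y_{\rm in}$. For the other part, let $\vartheta=1-1/|x|$, which is comparable to $\min\{1,|x|-1\}$ on $B^c$, and let $Y=\int_{\Omega\setminus B}\vartheta$. We write $1=f\cdot\xi-\nabla u\cdot\xi$ on $\Omega\setminus B$ and integrate by parts:
\[
 Y\le\sqrt{Y\cE}+\int_{B^c}u\dv(\vartheta\xi)\le\sqrt{Y\cE}+CY_{\rm out}.
\]
Hence $Y\le C\cE$.

For the second integral we use Maz'ya's truncation argument \cite{Mazya}. For $k\ge1$ let $t_k=2^{-k}$ and
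\[
 w_k:=\min\{(w-t_k/4)_+,\,t_k/4\}.
\]
On $B_{1-t_k}$ we have $U>t_k/2$. Hence $w_k=t_k/4$ quasi-everywhere on $B_{1-t_k}\setminus\Omega$, and
\[
 |\nabla w_k|\le|f|\,1_{\{t_k/4<w<t_k/2\}}\qquad\text{a.e.\ in }B_{1-t_k}.
\]
The balls $B_{1-t_k}$ admit uniformly bounded extension operators into $H^1(\R^n)$. The sets $\{t_k/4<w<t_k/2\}$ are disjoint, and $\sum_kw_k^2\le w^2$. Therefore
\[
 \sum_{k\ge1}t_k^2\capa(B_{1-t_k}\setminus\Omega)\le C\sum_{k\ge1}\|w_k\|^2_{H^1(B_{1-t_k})}\le C(\cE+X_{\rm in}).
\]
By the monotonicity of the capacity, the last integral in \eqref{eq:cap} is at most a constant times the sum on the left.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKN} M.~Allen, D.~Kriventsov, R.~Neumayer, \emph{Sharp quantitative Faber--Krahn inequalities and the Alt--Caffarelli--Friedman monotonicity formula}, Ars Inven. Anal. (2023).

\bibitem{AHN} V.~Andrievskii, W.~Hansen, N.~Nadirashvili, \emph{Isoperimetric inequalities for capacities in the plane}, Math. Ann. 292 (1992).

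\bibitem{BCP} S.~Bove, G.~Croce, G.~Pisante, \emph{An existence result for a quantitative isoperimetric inequality in $\R^3$ involving the Hausdorff asymmetry}, arXiv:2605.29046.

\bibitem{Brasco} L.~Brasco, \emph{On torsional rigidity and principal frequencies: an invitation to the Kohler-Jobin rearrangement technique}, ESAIM Control Optim. Calc. Var. 20 (2014).

\bibitem{BD} L.~Brasco, G.~De Philippis, \emph{Spectral inequalities in quantitative form}, arXiv:1604.05072.

\bibitem{BDV} L.~Brasco, G.~De Philippis, B.~Velichkov, \emph{Faber--Krahn inequalities in sharp quantitative form}, Duke Math. J. 164 (2015).

\bibitem{DL} M.~Dambrine, J.~Lamboley, \emph{Stability in shape optimization with second variation}, J. Differential Equations 267 (2019).

\bibitem{DMM} G.~De Philippis, M.~Marini, E.~Mukoseeva, \emph{The sharp quantitative isocapacitary inequality}, Rev. Mat. Iberoam. 37 (2021).

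\bibitem{DW} J.~B.~Diaz, A.~Weinstein, \emph{The torsional rigidity and variational methods}, Amer. J. Math. 70 (1948).

\bibitem{FL} I.~Ftouhi, J.~Lamboley, \emph{Blaschke--Santal\'o diagram for volume, perimeter, and first Dirichlet eigenvalue}, SIAM J. Math. Anal. 53 (2021).

\bibitem{Fuglede} B.~Fuglede, \emph{Stability in the isoperimetric problem for convex or nearly spherical domains in $\R^n$}, Trans. Amer. Math. Soc. 314 (1989).

\bibitem{FJ} N.~Fusco, V.~Julin, \emph{A strong form of the quantitative isoperimetric inequality}, Calc. Var. Partial Differential Equations 50 (2014).

\bibitem{GMR} A.~Guerra, J.~M.~Machado, J.~P.~G.~Ramos, \emph{On the effective sharp stability of the Faber--Krahn inequality}, arXiv:2609.07772.

\bibitem{HHW} R.~R.~Hall, W.~K.~Hayman, A.~W.~Weitsman, \emph{On asymmetry and capacity}, J. Analyse Math. 56 (1991).

\bibitem{HN} W.~Hansen, N.~Nadirashvili, \emph{Isoperimetric inequalities in potential theory}, Potential Anal. 3 (1994).

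\bibitem{HL} S.~Hensel, T.~Laux, \emph{The quantitative isoperimetric inequality: a calibration argument}, arXiv:2606.17172.

\bibitem{KJ} M.-T.~Kohler-Jobin, \emph{Une m\'ethode de comparaison isop\'erim\'etrique de fonctionnelles de domaines de la physique math\'ematique I}, Z. Angew. Math. Phys. 29 (1978).

\bibitem{Mazya} V.~Maz'ya, \emph{Sobolev Spaces}, 2nd ed., Springer, 2011.

\bibitem{Melas} A.~D.~Melas, \emph{The stability of some eigenvalue estimates}, J. Differential Geom. 36 (1992).

\bibitem{Protter} M.~H.~Protter, \emph{A lower bound for the fundamental frequency of a convex region}, Proc. Amer. Math. Soc. 81 (1981).

\bibitem{Prunier} R.~Prunier, \emph{Fuglede-type arguments for isoperimetric problems and applications to stability among convex shapes}, arXiv:2304.12157.

\bibitem{Sneddon} I.~N.~Sneddon, \emph{Mixed Boundary Value Problems in Potential Theory}, North-Holland, 1966.

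\end{thebibliography}

\end{document}
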